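# Equilibrium Semantics and the Cost of Answer Set Checking for Higher-Order Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic feature of Answer Set Programming is that a proposed answer set is easy to check. We ask whether this survives in the recent equilibrium semantics of the higher-order language $\mathcal{HOL}$, whose only base type is Boolean. Every equilibrium model is determined by its two-valued projection. Nevertheless, we show that programs can use the third truth value as a memory that leaves no trace in this projection.

If the candidate is given as a list of true atoms, checking is $k$-EXPTIME-complete for programs of order $k\ge1$. Hardness holds for *definitional* programs (all body variables occur in the head) and candidates with one true atom per predicate. Under the stable semantics of Approximation Fixpoint Theory (AFT), checking definitional programs is coNP-complete, with no bound on the order.

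If the candidate is given as a bitmap, checking definitional programs is polynomial under AFT. Under the equilibrium semantics it is, unconditionally, not polynomial at any order $k\ge2$, and we give matching time bounds. At order two, inputs of length $N$ take worst-case time $2^{\Theta((\log N)^{\log_2 3}/\sqrt{\log\log N})}$. Finally, we prove that the two semantics agree on all programs without recursion through arguments.

## 1 Introduction

Answer Set Programming (ASP) follows a guess-and-check discipline. Whether a set of atoms is a stable model of a ground normal program (Gelfond and Lifschitz 1988) can be decided in polynomial time, and a numbering of the true atoms certifies that none of them is supported circularly (Fages 1994). For programs with variables, Eiter et al. (2004) studied the checking problem under two representations of the candidate: the list of its true atoms, and a bitmap over all atoms.

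Two semantics have been proposed for higher-order ASP. Bogaerts et al. (2024) defined stable models using AFT (Denecker et al. 2000), and Charalambidis et al. (2025) determined the queries that this semantics expresses. More recently, Charalambidis et al. (2026) extended the equilibrium logic of Pearce (1996) to higher types. Their predicates denote *justification-monotonic* functions over three truth values: false ($F$), true but unjustified ($T^*$), and true ($T$). They characterized strong equivalence, and argued that their semantics suits program transformations better than AFT does.

The third value looks like bookkeeping. No program can test whether an argument equals $T^*$, and an equilibrium model can be recovered from its two-valued projection, which we call an *answer set*. But how much computation can hide behind a given answer set? To our knowledge this has not been asked. The known expressiveness results do not answer it, because they concern programs whose models are huge, whereas here the model is part of the input. Our contributions are the following.

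- We prove that, for listed candidates, answer set checking is $k$-EXPTIME-complete at each order $k\ge1$, and hence non-elementary without a bound on the order. This holds even for definitional programs and candidates with one true atom per predicate. For definitional programs, the corresponding AFT problem is coNP-complete across all orders.

- We show that a gap remains when the whole bitmap is supplied. For definitional programs, AFT checking is then polynomial. At each order $k\ge2$, we determine the time needed under the equilibrium semantics up to a constant factor in the top exponent. It is superpolynomial, without any complexity-theoretic assumption.

- We locate the cause. If no recursion passes through an argument, answer sets and stable models coincide, however negation is used. This covers stratified $\mathcal{HOL}$ programs on top of choice rules, for which agreement was conjectured by Charalambidis et al. (2026).

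Our lower bounds use the higher-order numerals of Jones (2001), in the logic programming form given by Charalambidis et al. (2019). The new point is that all the numerals, and an entire computation on them, fit above a single two-valued tuple.

## 2 $\mathcal{HOL}$ and Its Two Semantics

In this section we recall the language and the semantics of Charalambidis et al. (2026), and define the checking problems.

**Definition 1.** Types are generated by $\pi::=o\mid\pi\to\pi$. Each type has the form $\pi_1\to\cdots\to\pi_r\to o$, with *argument types* $\pi_i$. Its *order* is $0$ if $r=0$, and otherwise one more than the largest order of an argument type.

Expressions are built from typed constants and variables by application. A *literal* is $E$ or ${\sim}E$, with $E:o$. A *rule* is $p\,\bar X\leftarrow\beta$, where $p$ is a constant, $\bar X$ are distinct variables, the head has type $o$, and $\beta$ is a list of literals. A *program* is a finite set of rules over a finite set of constants.

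A program has *order $k$* if its constants have order at most $k$ and its variables have order below $k$. It is *definitional* if every variable of each rule occurs in the head.

We allow empty bodies, which have value $T$, in intermediate constructions. They do not occur in our hard instances.

**Definition 2.** Let $\mathbb D_o=\{F,T^*,T\}$. Its truth order is $F<T^*<T$, and its *justification order* $\preceq$ has $T^*\prec T$ as the only strict pair. The domain $\mathbb D_{\sigma\to\pi}$ consists of the $\preceq$-monotonic functions from $\mathbb D_\sigma$ to $\mathbb D_\pi$, ordered pointwise. The *total* elements are $F$, $T$, and the functions that send total arguments to total results.

An *interpretation* gives values to constants, and a *state* gives values to variables. Negation sends $F$ to $T$ and the other two values to $F$. A body takes the least truth value of its literals. A *model* is an interpretation under which, in every state, no body has a greater truth value than its head. An *equilibrium model* is a $\preceq$-minimal model whose values are all total.

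Let $\mathbb B_o=\{F,T\}$, and let $\mathbb B_{\sigma\to\pi}$ contain all functions from $\mathbb B_\sigma$ to $\mathbb B_\pi$. Two-valued interpretations, states and models use these domains. We identify an element of $\mathbb B_\pi$ with the set of tuples at which it is true. In particular, $F=\emptyset$ and $T=\{()\}$.

The *projection* $x\mapsto x^\flat$ goes from $\mathbb D_\pi$ to $\mathbb B_\pi$, and the *expansion* $b\mapsto b^\sharp$ goes back. Both fix $F$ and $T$, and
$$(T^*)^\flat=T,\qquad f^\flat(a)=(f(a^\sharp))^\flat,\qquad b^\sharp(x)=(b(x^\flat))^\sharp .$$
The following facts are proved by Charalambidis et al. (2026, Appendix D):
$$b^{\sharp\flat}=b,\qquad x\preceq x^{\flat\sharp},\qquad x\preceq y\Rightarrow x^\flat=y^\flat,\qquad (f\,x)^\flat=f^\flat x^\flat. \tag{1}$$
Thus evaluation commutes with projection. Evaluation is also $\preceq$-monotonic in the interpretation and the state. An expansion never returns $T^*$, so it is total.

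**Definition 3.** An *answer set* of a program is the projection of one of its equilibrium models.

We now recall the AFT semantics. Given two-valued interpretations $I\subseteq M$ and a two-valued state $s$, each expression has a *pair value*. A variable has $(s(X),s(X))$ and a constant has $(I(p),M(p))$. If $E_1$ and $E_2$ have $(f,g)$ and $(l,u)$, then $E_1E_2$ has
$$\Big(\bigcap_{l\subseteq d\subseteq u}f(d),\ \bigcup_{l\subseteq d\subseteq u}g(d)\Big).$$
The value under $M$ always lies between the two components. Call a literal $E$ *certain* if its first component is $T$, and ${\sim}E$ certain if the second component of $E$ is $F$. Let $\Phi_M(I)$ contain the heads of the two-valued rule instances whose literals are all certain. If $M$ is a model, then $\Phi_M$ is a monotone operator on the interpretations below $M$.

**Definition 4** (Bogaerts et al. 2024)**.** A *stable model* is a two-valued model $M$ that is the least fixpoint of $\Phi_M$.

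The usual definition also has a condition on upper bounds, which for two-valued models follows from this one.

*Answer set checking* and *stable model checking* take as input a program, with its types written out, and a two-valued interpretation $M$. There are two representations of $M$:

- In the *list* representation, each $M(p)$ is the list of its tuples, whose components are written recursively in the same way.
- In the *bitmap* representation, there is one bit for each constant and each two-valued argument tuple.

We write $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPTIME is deterministic time $\exp_k(N^{O(1)})$. Completeness refers to polynomial-time reductions.

## 3 Justification Above a Two-Valued Interpretation

In this section we reduce answer set checking to a least fixpoint computation. The proofs are in Appendix A.

The *fibre* of a two-valued interpretation $M$ is the set of interpretations with projection $M$. By (1), all its members give $p\,\bar x$ the value $F$ exactly when $\bar x^\flat\notin M(p)$. A member is determined by its *justified* atoms, those with value $T$. These can be any set of the remaining atoms that is upward closed in the arguments. Hence the fibre is a finite lattice under $\preceq$.

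**Definition 5.** For $\mathcal I$ in the fibre of $M$, let $\Gamma_{P,M}(\mathcal I)$ be the member of the fibre that justifies $p\,\bar x$ iff $\bar x^\flat\in M(p)$ and some rule $p\,\bar X\leftarrow\beta$ of $P$ has body $T$ under $\mathcal I$, in some state that assigns $\bar x$ to $\bar X$. The least fixpoint of $\Gamma_{P,M}$ is denoted by $\mathcal L_{P,M}$.

The operator is well defined and monotone because evaluation is monotonic. It plays the role of the Gelfond–Lifschitz reduct.

**Lemma 1.** *$M$ is an answer set of $P$ iff $M$ is a two-valued model of $P$ and $\mathcal L_{P,M}$ is total. In that case $\mathcal L_{P,M}$ is the only equilibrium model with projection $M$.*

The uniqueness assertion is due to Charalambidis et al. (2026). Unlike a classical reduct, $\Gamma$ can derive the same two-valued atom many times.

**Example 1.** Consider the program
$$\mathsf t\leftarrow{\sim}\mathsf f\qquad \mathsf p\,X\,Y\leftarrow X\qquad \mathsf p\,X\,Y\leftarrow \mathsf p\,Y\,X\qquad \mathsf g\leftarrow \mathsf p\ \mathsf g\ \mathsf t .$$
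Let $M$ make $\mathsf t$ and $\mathsf g$ true, make $\mathsf f$ false, and interpret $\mathsf p$ as disjunction. The value of $\mathsf g$ starts at $T^*$. The iteration justifies $\mathsf p\,T\,T^*$, then $\mathsf p\,T^*\,T$, and then $\mathsf g$. The middle step is needed, yet its projection is the tautology $\mathsf p\,T\,T\leftarrow\mathsf p\,T\,T$. $\Box$

Computing the fixpoint directly gives our upper bounds.

**Lemma 2.** *Let $K$ be at least the input length. Suppose that $\prod_i|\mathbb D_{\pi_i}|\le K$ whenever the $\pi_i$ are the argument types of a constant, or the types of the variables of a rule. Then answer set checking takes time $K^{O(1)}$.*

For the lower bounds, we make the answer depend on a single atom. Let $Q$ be a program, and let $M$ be any two-valued interpretation in which a constant $\mathsf g:o$ is true. Take a new constant $\mathsf{neg}$, and let $Q^+$ consist of
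$$\begin{array}{ll}
\mathsf{neg}\,R\leftarrow{\sim}R\\
H\leftarrow\beta,\ {\sim}(\mathsf{neg}\,H)&\text{for each rule }H\leftarrow\beta\text{ of }Q,\\
p\,\bar X\leftarrow\mathsf g,\ {\sim}(\mathsf{neg}\,(p\,\bar X))\quad&\text{for each constant }p\text{ of }Q.
\end{array}$$
Let $M^+$ extend $M$ by making $\mathsf{neg}$ true exactly at $F$.

**Lemma 3.** *$M^+$ is an answer set of $Q^+$ iff $\mathcal L_{Q,M}(\mathsf g)=T$.*

If $Q$ is definitional and has order $k\ge1$, the same is true of $Q^+$.

## 4 Counting with the Third Truth Value

In this section we store numbers in tuples that all have the same projection. The proofs are in Appendix B.

Above $T$ lies the two-element chain $T^*\prec T$. The monotonic functions over this chain behave like the relations of positive higher-order programs (Wadge 1991). A rule can require a value to be $T$, but it cannot require it to be $T^*$. We therefore store each bit together with its complement, writing $(T,T^*)$ for 1 and $(T^*,T)$ for 0.

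**Definition 6.** A *counter of size $m$* consists of a definitional program $Q$, a listed two-valued interpretation $M$, types $\sigma_1,\dots,\sigma_r$, and a *base* $\bar e\in\prod_i\mathbb B_{\sigma_i}$. For each $0\le a<m$, it also has a set of tuples with projection $\bar e$, the *numerals* for $a$. The constants include $\mathsf{zero},\mathsf{pos}:\bar\sigma\to o$, $\mathsf{max}_i:\sigma_i$ and $\mathsf{dec}_i:\bar\sigma\to\sigma_i$, with
$$M(\mathsf{zero})=M(\mathsf{pos})=\{\bar e\},\qquad M(\mathsf{max}_i)=e_i,\qquad M(\mathsf{dec}_i)=\{\bar e\}\times e_i .$$
The following must hold in $\mathcal L_{Q,M}$, for every numeral $\bar x$ for $a$:

1. $\mathsf{zero}\,\bar x=T$ iff $a=0$, and $\mathsf{pos}\,\bar x=T$ iff $a>0$.
2. The tuple $\overline{\mathsf{dec}}\,\bar x=(\mathsf{dec}_i\,\bar x)_i$ is a numeral for $(a-1)\bmod m$.
3. The tuple $\overline{\mathsf{max}}=(\mathsf{max}_i)_i$ is a numeral for $m-1$.

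**Example 2.** With $\bar X=X_0X_1X_0'X_1'$, the following rules decrement two-bit numbers:
$$\begin{array}{lll}
\mathsf{dec}_0\,\bar X\leftarrow X_0'\quad&\mathsf{dec}_1\,\bar X\leftarrow X_1,X_0\quad&\mathsf{dec}_1\,\bar X\leftarrow X_1',X_0'\\
\mathsf{dec}_0'\,\bar X\leftarrow X_0&\mathsf{dec}_1'\,\bar X\leftarrow X_1',X_0&\mathsf{dec}_1'\,\bar X\leftarrow X_1,X_0'
\end{array}$$
They send $(T^*,T,T,T^*)$, the numeral for 2, to $(T,T^*,T^*,T)$, the numeral for 1. Both tuples project to $(T,T,T,T)$. $\Box$

A two-valued function of type $o^n\to o$ stores $2^n$ bits. A justification-monotonic function stores one independent bit at each point of an antichain of $\mathbb D_o^n$. Consider the tuples in which exactly $\lfloor j/2\rfloor$ entries are $T$, where $j$ is the number of entries other than $F$. They form an antichain of size
$$w(n)=\sum_{j=0}^n\binom nj\binom j{\lfloor j/2\rfloor}=\Theta\!\left(3^n/\sqrt n\right).$$

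**Lemma 4.**

*(a) For $m\ge1$, a counter of size $2^m$, with $2m$ types equal to $o$ and base $(T,\dots,T)$, can be constructed in time $m^{O(1)}$.*

*(b) For $n\ge1$, a counter of size $2^{w(n)}$, with two types equal to $o^n\to o$, can be constructed in time $2^{O(n)}$.*

*(c) A counter of size $m$ with types $\bar\sigma$ can be extended, in time polynomial in the length of $(Q,M)$, to a counter of size $2^m$ with two types equal to $\bar\sigma\to o$.*

*The constants introduced have order at most one more than the order of the new counter's types. In (a) and (c), each of them has exactly one true atom.*

**Lemma 5.** *Let a language $Z$ be decidable in time $2^{O(s(\ell))}$ on words of length $\ell$, where $s(\ell)\ge\ell$. There are constants $d,h$ with the following property. Given a nonempty word $z$ and a counter of size at least $2^{d\,s(|z|)}$, one can compute in polynomial time a definitional extension $(Q,M)$ of the counter such that*
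$$\mathcal L_{Q,M}(\mathsf g)=T\iff z\in Z .$$
*The new constants are $\mathsf g:o$ and predicates taking $h$ numerals as arguments. Each has exactly one true atom.*

## 5 Two Complexity Theorems for $\mathcal{HOL}$

We now present the main results, one for each representation. The proofs are in Appendix C.

**Theorem 1.** *For each fixed $k\ge1$, answer set checking for programs of order $k$ is $k$-EXPTIME-complete under the list representation. Hardness holds for definitional programs and interpretations with exactly one true atom per constant.*

Each use of Lemma 4(c) raises the order by one and exponentiates the available memory, while the list remains of polynomial length.

One might attribute Theorem 1 to the false atoms that a list omits. A bitmap includes all of them, so any remaining difficulty comes from the three-valued domains themselves.

**Theorem 2.** *Consider answer set checking for definitional programs under the bitmap representation. At order 1 it is in P. For each fixed order $k\ge2$, there are constants $0<c<C$ such that, on inputs of length at most $\exp_{k-1}(2^n)$:*

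1. *the problem can be solved in time $\exp_{k-1}(C\cdot3^n/\sqrt n)$;*
2. *no deterministic algorithm solves it in time $\exp_{k-1}(c\cdot3^n/\sqrt n)$ for all large $n$.*

*In particular, it is not in P for any $k\ge2$.*

Thus the third truth value replaces $2^n$ by $3^n/\sqrt n$ at the top of the tower. For $k=2$ and input length $N$, the worst-case time is
$$2^{\Theta\left((\log N)^{\log_23}/\sqrt{\log\log N}\right)} .$$
The lower bound uses the antichain of Lemma 4(b). The upper bound uses Hansel's (1966) estimate for the number of monotone Boolean functions, which shows that this antichain exhausts the storage capacity of $o^n\to o$ up to a constant factor.

## 6 Which Semantics Is Easier to Check?

Under AFT, a derivation adds each true two-valued atom only once. This makes checking far cheaper. The proofs of the next two theorems are in Appendix D.

**Theorem 3.** *For definitional programs, with no bound on the order, stable model checking is coNP-complete under the list representation and is in P under the bitmap representation.*

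The delicate step for lists is to check that $M$ is a model, since the variables range over domains of non-elementary size. We show that a violated rule always has a short witness. The argument is in the style of decision procedures for extensional arrays (Stump et al. 2001).

For definitional programs, we obtain the following picture.

| Representation | AFT, unbounded order | Equilibrium, order 1 | Equilibrium, order $k\ge2$ |
|---|---|---|---|
| List | coNP-complete | EXPTIME-complete | $k$-EXPTIME-complete |
| Bitmap | in P | in P | not in P |

Since $\mathrm{NP}\subseteq\mathrm{EXPTIME}\subsetneq2\text{-EXPTIME}$, listed answer sets of second-order programs do not in general have short, efficiently verifiable certificates, such as numberings of their true atoms. Even with bitmaps, checking them cannot be reduced in polynomial time to checking a stable model of a ground normal program.

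The gap requires recursion through arguments. The next definition is the stratification of Bogaerts et al. (2024) with its condition on negation removed.

**Definition 7.** A program is *argument-stratified* if its constants can be assigned natural numbers, called levels, so that the following hold in every rule. No constant in the body has a higher level than the head. Every constant inside the argument $E_2$ of a subexpression $E_1E_2$ has a lower level than the head.

**Theorem 4.** *For every argument-stratified program, definitional or not, projection is a bijection from the equilibrium models onto the stable models.*

Hence the upper bounds of Theorem 3 also hold for answer sets of programs that are both definitional and argument-stratified.

Charalambidis et al. (2026) proved agreement for stratified programs, and conjectured it for stratified programs on top of choices. With choices written as $p\,\bar X\leftarrow{\sim}(q\,\bar X)$ and $q\,\bar X\leftarrow{\sim}(p\,\bar X)$, such programs are argument-stratified: put the choice predicates at the lowest level. Theorem 4 therefore confirms their conjecture, read as a bijection, for these programs of $\mathcal{HOL}$.

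Two questions remain open. We have not determined the complexity of stable model checking for non-definitional programs. We have also not treated a base type of individuals, for which one could seek the analogue of Theorem 2 with a fixed program and a growing database.

## Appendix A: Proofs of Section 3

**Proof of Lemma 1.** Let $\mathcal I$ lie in the fibre of $M$. It is a model iff two implications hold for every rule and state:

- If the body is not $F$, then the head is not $F$.
- If the body is $T$, then the head is $T$.

Evaluation commutes with projection, and every two-valued state is a projection. So the first condition says that $M$ is a two-valued model. Given this, the second says that $\Gamma_{P,M}(\mathcal I)\preceq\mathcal I$.

Thus the fibre contains a model iff $M$ is a model, and then $\mathcal L_{P,M}$ is its least model. Comparable interpretations lie in the same fibre, so $\mathcal L_{P,M}$ is then the unique $\preceq$-minimal model with projection $M$. It is an equilibrium model iff it is total. $\Box$

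**Proof of Lemma 2.** We need the domains of the types $\pi_i$ in the statement and, recursively, of their argument types. A type has at least as many elements as argument tuples: send $\bar y$ to the function that is $T$ on the tuples $\succeq\bar y$ and $T^*$ elsewhere. So each needed domain has at most $K$ elements, each a table with at most $K$ entries.

We enumerate these domains from smaller types to larger ones, filling in tables by backtracking along a linear extension of $\preceq$. The tuples with a given projection have a least member, which is visited first. Every monotonic assignment to an initial segment therefore extends to a full table: use $F$ where that least member has received $F$, and $T$ at all other unassigned tuples. The search has no dead ends, so it takes time $K^{O(1)}$.

The order, projections and total elements can now be tabulated. The value of a subexpression is a subtable of the table of a constant or variable. Hence checking that $M$ is a model, applying $\Gamma$ once, and testing totality each take time $K^{O(1)}$. There are at most $K^2$ atoms, so at most $K^2$ iterations make progress. Lemma 1 completes the proof. $\Box$

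**Proof of Lemma 3.** Throughout the fibre of $M^+$, the literal ${\sim}(\mathsf{neg}\,H)$ is $T$ if the projection of the value of $H$ is $T$, and is $F$ otherwise. In particular, $M^+$ is a two-valued model of $Q^+$.

It also follows that $\Gamma_{Q^+,M^+}(\mathcal I)$ always interprets $\mathsf{neg}$ as $\sim$. On the old constants, it agrees with $\Gamma_{Q,M}(\mathcal I)$ if $\mathcal I(\mathsf g)=T^*$, and with $M^\sharp$ if $\mathcal I(\mathsf g)=T$.

Write $\mathcal L=\mathcal L_{Q,M}$ and $\mathcal L^+=\mathcal L_{Q^+,M^+}$. The restriction of $\mathcal L^+$ to the old constants is a prefixpoint of $\Gamma_{Q,M}$, so it lies above $\mathcal L$. If $\mathcal L(\mathsf g)=T$, we get $\mathcal L^+(\mathsf g)=T$, and so $\mathcal L^+=(M^+)^\sharp$ is total.

If $\mathcal L(\mathsf g)=T^*$, then $\mathcal L$, extended by $\mathsf{neg}\mapsto{\sim}$, is a fixpoint of $\Gamma_{Q^+,M^+}$. Hence $\mathcal L^+(\mathsf g)=T^*$, and $\mathcal L^+$ is not total. Apply Lemma 1. $\Box$

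## Appendix B: Proofs of Section 4

We use two properties of least fixpoints. First, if $\bar x^\flat\in M(p)$, then $\mathcal L_{Q,M}(p)\,\bar x$ is $T$ when some rule for $p$ has body $T$ at $\bar x$, and is $T^*$ otherwise. Second, adding rules whose heads are new constants leaves the old values unchanged. The new values are obtained by iterating from the bottom with the old ones held fixed.

**Proof of Lemma 4.** (a) The numeral for $a$ is $(x_0,\dots,x_{m-1},x'_0,\dots,x'_{m-1})$, where $(x_i,x_i')$ is $(T,T^*)$ if bit $i$ of $a$ is 1, and $(T^*,T)$ otherwise. Let $\bar X$ list the $2m$ corresponding variables. For all $i<m$ and $j<i$, take
$$\begin{array}{ll}
\mathsf{zero}\,\bar X\leftarrow X'_0,\dots,X'_{m-1}\qquad&\mathsf{pos}\,\bar X\leftarrow X_i\\
\mathsf{dec}_i\,\bar X\leftarrow X_i,X_j&\mathsf{dec}_i\,\bar X\leftarrow X'_i,X'_0,\dots,X'_{i-1}\\
\mathsf{dec}'_i\,\bar X\leftarrow X'_i,X_j&\mathsf{dec}'_i\,\bar X\leftarrow X_i,X'_0,\dots,X'_{i-1}\\
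\mathsf{max}_i\leftarrow
\end{array}$$
The constants $\mathsf{max}'_i$ have no rules, so they receive $T^*$. Subtracting one modulo $2^m$ flips bit $i$ exactly when all lower bits are 0. This gives condition 2 of Definition 6, and conditions 1 and 3 are immediate.

(b) Put $m=w(n)$, and let $\bar v_0,\dots,\bar v_{m-1}$ be the antichain of Section 4. Both components of the base are the full relation of type $o^n\to o$. A pair $(x,x')$ with this projection is a numeral for $a$ if, for every $i$, the pair $(x\,\bar v_i,x'\,\bar v_i)$ encodes bit $i$ of $a$.

Introduce constants $\mathsf c_F,\mathsf c_{T^*},\mathsf c_T:o$ and $\mathsf{nz}:o\to o$. In $M$, the first is false, the next two are true, and $\mathsf{nz}$ is true exactly at $T$. Their only rules are $\mathsf c_T\leftarrow$ and $\mathsf{nz}\,Y\leftarrow$. In the least fixpoint, $\mathsf c_v$ has value $v$, so each $\bar v_i$ can be written in a rule. Moreover, $\mathsf{nz}\,y=T$ iff $y\ne F$.

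Let $\theta_i(\bar Y)$ contain, for each coordinate $j$, the literal ${\sim}Y_j$, $\mathsf{nz}\,Y_j$ or $Y_j$, according as entry $j$ of $\bar v_i$ is $F$, $T^*$ or $T$. This body is $T$ at $\bar y$ iff $\bar v_i\preceq\bar y$. So it is $T$ at $\bar v_l$ iff $i=l$.

Now modify the rules of (a):

- Replace the parameter list $\bar X$ by $X\,X'$.
- In the bodies, replace $X_i$ by $X\,\bar v_i$ and $X_i'$ by $X'\,\bar v_i$.
- Replace the heads for $\mathsf{dec}_i$, $\mathsf{dec}'_i$ and $\mathsf{max}_i$ by $\mathsf{dec}\,X\,X'\,\bar Y$, $\mathsf{dec}'\,X\,X'\,\bar Y$ and $\mathsf{max}\,\bar Y$, and add $\theta_i(\bar Y)$ to those bodies.

The constant $\mathsf{max}'$ has no rules. At $\bar Y=\bar v_i$, only the rules with index $i$ can have body $T$, and they compute the values of (a).

(c) Let $\bar e$ be the old base. The new base is $(\{\bar e\},\{\bar e\})$. A pair $(x,x')$ with this projection is a numeral for $a$ if $(x\,\bar y,x'\,\bar y)$ encodes bit $i$ of $a$, for every $i<m$ and every old numeral $\bar y$ for $i$.

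Hats mark the operations of the new counter. Add two constants $\mathsf{all}$ and $\mathsf{some}$, each true in $M$ only at $(\{\bar e\},\bar e)$, and the rules
$$\begin{array}{ll}
\mathsf{all}\,X\,\bar Y\leftarrow\mathsf{zero}\,\bar Y&
\mathsf{all}\,X\,\bar Y\leftarrow\mathsf{pos}\,\bar Y,\ X(\overline{\mathsf{dec}}\,\bar Y),\ \mathsf{all}\,X(\overline{\mathsf{dec}}\,\bar Y)\\
\mathsf{some}\,X\,\bar Y\leftarrow\mathsf{pos}\,\bar Y,\ X(\overline{\mathsf{dec}}\,\bar Y)\quad&
\mathsf{some}\,X\,\bar Y\leftarrow\mathsf{pos}\,\bar Y,\ \mathsf{some}\,X(\overline{\mathsf{dec}}\,\bar Y)\\
\widehat{\mathsf{pos}}\,X\,X'\leftarrow X\,\overline{\mathsf{max}}&
\widehat{\mathsf{pos}}\,X\,X'\leftarrow\mathsf{some}\,X\,\overline{\mathsf{max}}\\
\widehat{\mathsf{dec}}\,X\,X'\,\bar Y\leftarrow X\,\bar Y,\ \mathsf{some}\,X\,\bar Y&
\widehat{\mathsf{dec}}\,X\,X'\,\bar Y\leftarrow X'\,\bar Y,\ \mathsf{all}\,X'\,\bar Y\\
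\widehat{\mathsf{dec}}{}'\,X\,X'\,\bar Y\leftarrow X'\,\bar Y,\ \mathsf{some}\,X\,\bar Y&
\widehat{\mathsf{dec}}{}'\,X\,X'\,\bar Y\leftarrow X\,\bar Y,\ \mathsf{all}\,X'\,\bar Y\\
\widehat{\mathsf{max}}\,\bar Y\leftarrow&
\widehat{\mathsf{zero}}\,X\,X'\leftarrow X'\,\overline{\mathsf{max}},\ \mathsf{all}\,X'\,\overline{\mathsf{max}}
\end{array}$$
Again $\widehat{\mathsf{max}}{}'$ has no rules.

Let $x$ be either component of a new numeral. It takes a single value $x[i]$ on all old numerals $\bar y$ for $i$. Induction on $i$ shows that $\mathsf{all}\,x\,\bar y=T$ iff $x[j]=T$ for all $j<i$, and that $\mathsf{some}\,x\,\bar y=T$ iff $x[j]=T$ for some $j<i$. The remaining rules therefore express the same conditions on bits as those of (a).

The claims about time, orders and true atoms can be read off the three constructions. $\Box$

**Proof of Lemma 5.** We use alternating machines with $h$ registers, each holding a number below a modulus $m$. A configuration is a pair $(q,\bar a)$ of a state and the register contents. The accepting configurations form the least set closed under finitely many instructions. An instruction for state $q$ has one of four forms:

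1. Accept.
2. Accept if both $(q',\bar a)$ and $(q'',\bar a)$ accept.
3. Accept if $a_j=0$ (or, alternatively, $a_j>0$) and $(q',\bar a)$ accepts.
4. Accept if $(q',\bar a')$ accepts, where $\bar a'$ replaces $a_j$ by $(a_j-1)\bmod m$ (or, alternatively, by $m-1$).

A state may have several instructions. The initial configuration is $(q_0,m-1,\dots,m-1)$.

For $s(\ell)\ge\ell$, deterministic time $2^{O(s)}$ equals alternating space $O(s)$ (Chandra et al. 1981). Take a one-tape alternating machine for $Z$ with this space bound. Following Minsky (1967), keep the two halves of its tape in two registers, as numbers in a fixed base. A fixed number of spare registers suffices to multiply and divide by that base.

A register is cleared by decrementing it to zero. It is incremented by decrementing it $m-1$ times, counted in a spare register. After each increment we test that the result is positive, so a branch that overflows does not accept. An initial sequence of $O(|z|)$ states loads $z$. For a suitable $d$, a computation within the space bound does not overflow when $m\ge2^{d\,s(|z|)}$. For such $m$, the register machine accepts iff $z\in Z$.

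Now let $m$ be the size of the given counter. For each state $q$, add a constant $\mathsf{acc}_q$ that takes $h$ numerals and is true in $M$ only at $(\bar e,\dots,\bar e)$. Write $\mathbf X=\bar X_1\cdots\bar X_h$. Each instruction for $q$ becomes a rule with head $\mathsf{acc}_q\,\mathbf X$. For the four forms, the bodies are:

1. the empty body;
2. $\mathsf{acc}_{q'}\,\mathbf X,\ \mathsf{acc}_{q''}\,\mathbf X$;
3. $\mathsf{zero}\,\bar X_j$ (or $\mathsf{pos}\,\bar X_j$), together with $\mathsf{acc}_{q'}\,\mathbf X$;
4. $\mathsf{acc}_{q'}\,\mathbf X$ with $\bar X_j$ replaced by $\overline{\mathsf{dec}}\,\bar X_j$ (or $\overline{\mathsf{max}}$).

Finally, make $\mathsf g$ true in $M$ and add $\mathsf g\leftarrow\mathsf{acc}_{q_0}\,\overline{\mathsf{max}}\cdots\overline{\mathsf{max}}$.

Iterate these rules with the counter's values fixed. By induction on $t$, for any numerals for $\bar a$, stage $t$ justifies $\mathsf{acc}_q$ at those numerals iff $(q,\bar a)$ has an acceptance derivation of height at most $t$. Hence $\mathsf g$ is justified iff the initial configuration accepts. $\Box$

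## Appendix C: Proofs of Section 5

For $x\ge1$ and integers $d\ge1$, $j\ge0$, induction on $j$ gives
$$d\exp_j(x)\le\exp_j(dx),\qquad \exp_{j+1}(x)^d\le\exp_{j+1}(dx). \tag{2}$$

**Proof of Theorem 1.** Consider types $\pi_i$ of order below $k$ and total length at most $N$. We claim that $\prod_i|\mathbb D_{\pi_i}|\le\exp_k(N^{O(1)})$. For $k=1$, the product is at most $3^N$. If each type has at most $E$ argument tuples, the product is at most $3^{NE}$, which gives the induction step. Membership now follows from Lemma 2.

For hardness, let $Z$ be decidable in time $O(\exp_k(\ell^c))$, with $c\ge1$ an integer. Put $s(\ell)=\exp_{k-1}(\ell^c)$, and take $d$ from Lemma 5. Given $z$ of length $\ell\ge1$, apply Lemma 4(a) with $m=d\ell^c$, and then apply Lemma 4(c) $k-1$ times. By (2), the resulting counter has size
$$\exp_k(d\ell^c)\ge2^{d\,s(\ell)} .$$
Its types have order $k-1$. Lemmas 5 and 3 yield a definitional program $Q^+$ of order $k$ and a listed interpretation $M^+$ that is an answer set iff $z\in Z$. For fixed $k$, the construction takes polynomial time. Every constant, including $\mathsf{neg}$, has exactly one true atom. $\Box$

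For Theorem 2 we need finer estimates of the domains.

**Lemma 6.**

*(a) $2w(n)\le w(n+1)\le3w(n)$, $\ w(n)\ge2^n$, and $w(n)=\Theta(3^n/\sqrt n)$.*

*(b) $|\mathbb D_{o^n\to o}|\le4^{w(n)}$.*

*(c) For each $k\ge2$ there is a constant $C_k$ such that, for all types $\pi_i$ of order below $k$,*
$$\prod_i|\mathbb B_{\pi_i}|\le\exp_k(n)\quad\Longrightarrow\quad\prod_i|\mathbb D_{\pi_i}|\le\exp_{k-1}(C_k\,w(n)).$$

**Proof.** (a) Write $\gamma_j=\binom j{\lfloor j/2\rfloor}$. Pascal's rule gives $w(n+1)=\sum_j\binom nj(\gamma_j+\gamma_{j+1})$. Since $\gamma_j\le\gamma_{j+1}\le2\gamma_j$ and $w(0)=1$, the inequalities follow.

For the asymptotics, $\gamma_j=\Theta(2^j/\sqrt{j+1})$. The numbers $\binom nj2^j/3^n$ form a binomial distribution with mean $2n/3$, whose mass below $n/2$ is exponentially small. Hence $w(n)/3^n=\Theta(1/\sqrt n)$.

(b) The poset $\mathbb D_o^n$ is a disjoint union of Boolean lattices, with $\binom nj$ of dimension $j$. On each of them, a monotonic function is either constantly $F$ or a monotone Boolean function into $\{T^*,T\}$. There are at most $3^{\gamma_j}$ monotone Boolean functions of $j$ variables (Hansel 1966), and $1+3^{\gamma_j}\le4^{\gamma_j}$. Multiply these bounds.

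(c) For $k=2$, we have $\pi_i=o^{n_i}\to o$, with $n_i\ge0$ and $\sum_i2^{n_i}\le2^n$. By (a), $w(n_i)\le2^{n_i-n}w(n)$. So (b) bounds the product by $4^{w(n)}$, and $C_2=2$ works.

Assume the claim for $k$, and put $E=\exp_{k-1}(C_kw(n))$. Note that $E\ge\exp_k(n)\ge2$. Let the $\pi_i$ satisfy the hypothesis for $k+1$, and let $t_i\ge1$ be the number of two-valued argument tuples of $\pi_i$. Then $\sum_it_i\le\exp_k(n)$.

So there are at most $E$ types. By the induction hypothesis, each has at most $E$ three-valued argument tuples. Using (2),
$$\prod_i|\mathbb D_{\pi_i}|\le3^{E^2}\le2^{E^3}\le\exp_k(3C_kw(n)).\qquad\Box$$

**Proof of Theorem 2.** *Upper bounds.* For each constant, the bitmap has one bit per two-valued argument tuple. The variables of a definitional rule are the arguments of its head. At order 1 and input length $N$, Lemma 2 therefore applies with $K=N^{\log_23}$.

At order $k\ge2$ and length at most $\exp_k(n)$, it applies with $K=\exp_{k-1}(C_kw(n))$, by Lemma 6(c). Then (2) and Lemma 6(a) give the stated time.

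*Lower bound.* Put
$$t(\ell)=\exp_{k-1}(w(\ell)),\qquad s(\ell)=\exp_{k-2}(w(\ell)).$$
The function $t^3$ is time-constructible. By the time hierarchy theorem (Hartmanis and Stearns 1965), some language $Z$ is decidable in time $O(t^3)=2^{O(s)}$ but not in time $O(t)$. Take $d$ from Lemma 5.

Given $z$ of length $\ell\ge1$, apply Lemma 4(b) with $n=\ell+d$, and then apply Lemma 4(c) $k-2$ times. Since $w(n)\ge d\,w(\ell)$, the counter has size
$$\exp_{k-1}(w(n))\ge2^{d\,s(\ell)} .$$
Lemmas 5 and 3 give a definitional instance of order $k$ that is positive iff $z\in Z$.

We now bound its bitmap. The successive counter types are $\tau_1=o^n\to o$ and $\tau_{j+1}=\tau_j\to\tau_j\to o$. From $|\mathbb B_{\tau_1}|=\exp_2(n)$ and $|\mathbb B_{\tau_{j+1}}|=2^{|\mathbb B_{\tau_j}|^2}$, induction gives
$$|\mathbb B_{\tau_j}|^2\le\exp_{j+1}(n+j).$$
Each constant has at most $n$ arguments of type $o$, and a bounded number of arguments of types $\tau_j$ with $j<k$. The program and the lists have length $2^{O(n)}$. So the bitmap instance can be written in time polynomial in $\exp_k(n+k)$. By (2), there is an integer $a$ such that this time and the length of the instance are at most $\exp_k(\ell+a)$ for all large $\ell$.

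Suppose that, for all large $\nu$, an algorithm handles inputs of length at most $\exp_k(\nu)$ in time $\exp_{k-1}(3^{-a}w(\nu))$. Take $\nu=\ell+a$. By Lemma 6(a), the algorithm decides our instance in time at most $t(\ell)$. Writing the instance also takes time at most $t(\ell)$ for large $\ell$, since eventually $2^{\ell+a}\le w(\ell)$. Thus $Z$ is decidable in time $O(t)$, a contradiction. The constant $c$ now comes from Lemma 6(a).

Finally, by (2), any polynomial in $\exp_k(n)$ is at most $\exp_{k-1}(O(2^n))$. This is eventually below the lower bound, so the problem is not in P. $\Box$

## Appendix D: Proofs of Section 6

**Lemma 7.** *Deciding whether a listed interpretation $M$ is a two-valued model of a program is in coNP, with no bound on the order.*

**Proof.** We describe states by *diagrams*. A diagram is a finite set of typed nodes. A node of type $o$ is labelled $F$ or $T$. A node of type $\sigma\to\pi$ carries a list of pairs of nodes, of types $\sigma$ and $\pi$, whose first components denote distinct elements. It denotes the function that maps these arguments as listed, and all other arguments to $\emptyset$.

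Emptiness and equality of denotations can be decided in polynomial time, working upward through the types. Indeed, two function nodes are equal iff their pairs denote the same set once the pairs with empty result are deleted. Lists are converted to diagrams by grouping tuples by their first component. So we can verify in polynomial time that a state given by a diagram violates a rule.

It remains to find a small diagram. Let $s$ violate a rule, and let $N$ be the input length. Call an element *listed* if it is some $M(p)$ or, recursively, a component of a tuple of a listed element. The initial *keys* are the listed elements and the values, under $M$ and $s$, of the subexpressions of the rule.

Process the types in order of decreasing length. If a type has $t\ge1$ keys, choose at most $t-1$ argument tuples that distinguish them pairwise. Call these tuples the *probes* of the type, and make their components keys. Charge the probes to distinct keys of the type. By induction, a key of type $\pi$ is then responsible for at most as many keys as there are occurrences of $o$ in $\pi$. So there are $O(N^2)$ keys and probes.

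*Mark* a pair $(f,x)$ if applying $f$ to $x$ is a step in one of the following:

- evaluating a subexpression of the rule;
- applying a key to a probe of its type, one argument at a time;
- applying a listed element to one of its tuples, one argument at a time.

There are polynomially many marked pairs, and their second components are keys.

By induction on types, we define maps $\eta:\mathbb B_\pi\to\mathbb B_\pi$ that are injective on keys. On $\mathbb B_o$, let $\eta$ be the identity. For a function $f$, let $\eta(f)$ send $\eta(x)$ to $\eta(f\,x)$ for each marked pair $(f,x)$, and send all other arguments to $\emptyset$. This is well defined by injectivity at the argument type. For a key $f$ and a probe $\bar x$ of its type, we have $\eta(f)\,\eta(\bar x)=f\,\bar x$. So $\eta$ is injective on keys at this type too.

Next, $\eta$ fixes every listed element $f$. By induction on types, it fixes the components of the tuples of $f$. The marked steps along these tuples give $f\subseteq\eta(f)$. Conversely, unfolding the definition shows that every tuple of $\eta(f)$ is $\eta(\bar x)$ for some $\bar x\in f$, and $\eta(\bar x)=\bar x$.

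By induction on expressions, the value of each subexpression of the rule under $\eta\circ s$ is the image under $\eta$ of its value under $s$. So $\eta\circ s$ also violates the rule. It has a diagram of polynomial size, with one node for each key and for each element $f$ or $f\,x$ with $(f,x)$ marked. $\Box$

**Proof of Theorem 3.** *Lists.* By Lemma 7, it suffices to show that, for a model $M$, the least fixpoint of $\Phi_M$ can be computed in polynomial time. Only listed atoms can be derived, so the number of rounds is linear. In a definitional rule, the head atom determines the state, and all its values are listed.

We compute pair values as lists without repetitions. Consider the application of $(f,g)$ to $(l,u)$:

- The upper component consists of those $\bar z$ for which $g$ contains a tuple $(d,\bar z)$ with $l\subseteq d\subseteq u$.
- The lower component consists of those $\bar z$ for which $f$ contains exactly $2^{|u\setminus l|}$ such tuples.

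Both can be computed in polynomial time, and neither is longer than the list from which it is taken. This proves membership in coNP.

For hardness, let $\varphi$ be a 3-CNF formula in variables $\bar X$. Take the rule $\mathsf{neg}\,R\leftarrow{\sim}R$ and the three rules $\mathsf{or}\,Y_1Y_2Y_3\leftarrow Y_i$. Add a rule with head $\mathsf{bad}\,\bar X$ whose body lists the clauses of $\varphi$, written with $\mathsf{or}$ and $\mathsf{neg}$. Let $M$ give $\mathsf{or}$ and $\mathsf{neg}$ their Boolean meanings, and leave $\mathsf{bad}$ empty. All atoms of $M$ are derived in the first round. So $M$ is stable iff it is a model, that is, iff $\varphi$ is unsatisfiable.

*Bitmaps.* On inputs of length $N$, the two-valued domain of each argument type has at most $N$ elements, and so do the domains of its own argument types, recursively. Each definitional rule has at most $N$ instances. Thus the model property and $\Phi_M$ can be evaluated directly in polynomial time, and at most $N$ rounds make progress. $\Box$

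**Proof of Theorem 4.** Let $M$ be a two-valued model, let $\mathcal L=\mathcal L_{P,M}$, and let $I$ be the least fixpoint of $\Phi_M$. By Lemma 1, it suffices to prove that $\mathcal L$ is total iff $I=M$. Both fixpoints can be computed level by level. Assume that $\mathcal L$ is total and $I=M$ below level $i$. We show that the two conditions are equivalent at level $i$.

Let $\mathcal L_t$ and $I_t$ be the iterates at level $i$, with the lower levels fixed. We claim that, for every $p$ of level $i$ and every total $\bar x$,
$$\mathcal L_t(p)\,\bar x=T\iff\bar x^\flat\in I_t(p). \tag{3}$$
For $t=0$, both sides are false. Assume (3) for $t$, and consider a rule of level $i$ in a total state $s$.

An expression without constants of level $i$ has a total value $v$, and its pair value in the state $s^\flat$ is $(v^\flat,v^\flat)$. A constant of level $i$ can occur only as the leading symbol of an atom, whose arguments are expressions of the kind just described. Hence, using (3), a positive literal is $T$ iff it is certain. A negative literal is $T$ iff its atom is false in $M$, which again holds iff the literal is certain.

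It remains to match the states. If a body is $T$, it stays $T$ when the value $y$ of each variable outside the head is raised to the total element $y^{\flat\sharp}$. Conversely, every two-valued state with head values $\bar x^\flat$ is the projection of a total state with head values $\bar x$. Since $M$ is a model, a body whose literals are all certain has its head in $M$. This proves (3) for $t+1$.

Every two-valued tuple is the projection of a total tuple. So, in the limit, (3) shows that $\mathcal L$ is total at level $i$ iff $I=M$ at level $i$. Induction on levels completes the proof. $\Box$
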